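\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\grh}{grh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Direct Proof of Converse Duality for Evenly Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Fajardo, Grad and Vidal showed that a problem with a proper evenly convex
perturbation function satisfies converse duality with its $c$-conjugate dual
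when the projected epigraph of that function is evenly convex and functionally
representable. We prove this theorem by applying the definition of an evenly
convex set to the points of one vertical line. The argument uses no auxiliary
result and no convexity of the perturbation function. Even convexity of the
projection closes the duality gap, and functional representability yields a
minimizer whenever the optimal value is finite. Short proofs of the
accompanying biconjugate and $\varepsilon$-$c$-subdifferential formulae are
included.

\medskip
\noindent\textbf{Keywords.} Evenly convex set, $c$-conjugation, perturbation
function, converse duality, $c$-subdifferential.

\section{Introduction}

In conjugate duality \cite{R1974,ET1976}, a minimization problem is embedded in
a family of problems described by a perturbation function $\Phi(x,y)$, and a
dual problem is read off from a conjugate of $\Phi$. When the two optimal values
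agree, one speaks of \emph{strong duality} if the dual value is attained, and of
\emph{converse duality} if the primal value is attained.

Evenly convex sets, the intersections of open halfspaces, go back to Fenchel
\cite{F1952}. Functions with evenly convex epigraphs were studied in
\cite{RVP2011}, and the $c$-conjugation adapted to them was developed in
\cite{MLVP2011}. It was applied to strong duality in \cite{FVR2012,F2015}; the
book \cite{FGRV2020} gives an account of the subject. Fajardo, Grad and Vidal
\cite{FGV} then treated converse duality. Their central result,
\cite[Prop.~3.1]{FGV}, derives it from a condition on the projection $C$ of
$\epi\Phi$ along the decision variable. (We use the numbering of the arXiv
version of \cite{FGV}.) Their proof regards the dual as a new primal problem
and dualizes it again. It rests on three lemmas comparing conjugates and evenly
convex hulls, on two results about recession directions, and on the
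biconjugation theorems for both couplings of the scheme.

Our aim is to prove this result without that apparatus. If $r$ is smaller than
the primal value, then $(0,r)\notin C$, so by definition some hyperplane through
$(0,r)$ misses $C$. Primal feasibility prevents the hyperplane from being
vertical, and its slope is a dual point of value at least $r$. One could instead
identify $C$ with the epigraph of the infimum value function, check that this
function is proper, and quote the evenly convex Fenchel--Moreau theorem. That
route moves the separation step into a stronger theorem, whose proof must also
deal with vertical hyperplanes.

Reading dual points as nonvertical hyperplanes below $C$ is a classical idea; it
underlies the min common/max crossing framework of \cite{BNO2003}. Bo\c{t} and
Csetnek \cite[Sect.~4]{BC2012} work with convexity assumptions on $C$ itself and
observe that primal attainment is a membership condition for this set. The
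closest work in the evenly convex setting, apart from \cite{FGV}, is that of
Vicente-P\'erez and Volle \cite{VPV2015}, who relate even convexity at a point
to subdifferentiability and $\Gamma$-regularization and deduce a criterion for
strong duality. The contribution of this note is to show that the classical
geometric argument alone proves the theorem of \cite{FGV}, under fewer
hypotheses.

Section~\ref{se2} fixes the terminology. Section~\ref{se3} contains the proof
of converse duality, followed by the biconjugate formulae. Section~\ref{se4},
which the main proof does not use, derives the two subdifferential theorems of
\cite{FGV} from one argument. Section~\ref{se5} collects some closing comments.

\section{Preliminaries}\label{se2}

Throughout, $X$, $Y$ and $Z$ are real separated locally convex spaces, with
continuous duals $X^*$, $Y^*$ and $Z^*$. For $f:Z\to\Rb$ we write
$\dom f=\{z: f(z)<+\infty\}$, while $\epi f$ and $\grh f$ are the sets of pairs
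$(z,t)\in Z\times\R$ with $f(z)\le t$ and $f(z)=t$, respectively. The function
$f$ is \emph{proper} if $\dom f\ne\emptyset$ and $f>-\infty$. Its Fenchel
conjugate is $f^*(z^*)=\sup_z\{\la z,z^*\ra-f(z)\}$. The symbol $\Pr$ denotes a
coordinate projection.

We use the same definition of even convexity as \cite{FGV}, where it is taken
from \cite{DML2002}.

\begin{definition}\label{def:e}
A set $C\subseteq Z$ is \emph{evenly convex} (\emph{e-convex}) if each
$z_0\notin C$ admits a $z^*\in Z^*$ with $\la z-z_0,z^*\ra<0$ for all $z\in C$.
A function is \emph{e-convex} if its epigraph is.
\end{definition}

\begin{definition}[{\cite[Def.~2.1]{FGV}}]
Let $C\subseteq Y\times\R$ be nonempty and e-convex, with $C+(0,1)\subseteq C$,
and put $h(y)=\inf\{t:(y,t)\in C\}$. Then $C$ is \emph{functionally
representable} if $\grh h\subseteq C$.
\end{definition}

For $z\in Z$ and $w=(z^*,u^*,\alpha)\in Z^*\times Z^*\times\R$, let
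$c(z,w)=\la z,z^*\ra$ if $\la z,u^*\ra<\alpha$, and $c(z,w)=+\infty$ otherwise.
We use the letter $c$ for this coupling on every space. The
\emph{$c$-conjugate} and the \emph{biconjugate} of $f$ are
\[
f^c(w)=\sup_{z}\{c(z,w)-f(z)\},\qquad
f^{cc'}(z)=\sup_{w}\{c(z,w)-f^c(w)\},
\]
where $(+\infty)-(+\infty)=-\infty$. Directly from these definitions,
$f^{cc'}\le f$ and
\begin{equation}\label{eq:fc}
f^c(z^*,u^*,\alpha)=
\begin{cases}
f^*(z^*)&\text{if }\la z,u^*\ra<\alpha\text{ for all }z\in\dom f,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}

The next lemma is the known Fenchel--Moreau theorem for e-convex functions
\cite{ML2005,MLVP2011}. For converse duality it serves only to match our
notation with that of \cite{FGV}; the proof of Theorem~\ref{th:main} does not
use it. We include a proof so that the paper depends on no outside result.

\begin{lemma}\label{lem:FM}
If $f:Z\to\Rb$ is e-convex and finite at some point, then $f$ is proper and
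$f^{cc'}=f$.
\end{lemma}

\begin{proof}
Fix $z_0\in Z$ and a real $r<f(z_0)$. It suffices for the equality to show that
$f^{cc'}(z_0)\ge r$. By Definition~\ref{def:e} there is
$(z^*,\beta)\in Z^*\times\R$ with
\[
\la z-z_0,z^*\ra<\beta(t-r)\qquad\text{for all }(z,t)\in\epi f .
\]
Letting $t\to+\infty$ gives $\beta\ge0$.

If $\beta>0$, rescale so that $\beta=1$. Then
$f^c(z^*,0,1)=f^*(z^*)\le\la z_0,z^*\ra-r$, whence $f^{cc'}(z_0)\ge r$. This
case occurs whenever $f(z_0)$ is finite, as one sees by taking
$(z,t)=(z_0,f(z_0))$. Consequently $f^*(z_1^*)<+\infty$ for some $z_1^*$, and
$f$ is proper.

If $\beta=0$, put $w=(z_1^*,z^*,\la z_0,z^*\ra)$. Then
$f^c(w)=f^*(z_1^*)<+\infty$ by \eqref{eq:fc}, while $c(z_0,w)=+\infty$. Hence
$f^{cc'}(z_0)=+\infty$.
\end{proof}

\section{Converse Duality and Biconjugation}\label{se3}

As in \cite{FGV}, fix $\Phi:X\times Y\to\Rb$ with $0\in\Pr_Y(\dom\Phi)$, and
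consider the problems
\[
(GP)\quad\inf_{x\in X}\Phi(x,0),\qquad\quad
(GD_c)\quad\sup_{y^*,v^*\in Y^*,\ \alpha>0}
\bigl\{-\Phi^c((0,y^*),(0,v^*),\alpha)\bigr\},
\]
with optimal values $v(GP)<+\infty$ and $v(GD_c)$. Restricting the supremum
that defines $\Phi^c$ to the points $(x,0)$ gives weak duality,
$v(GD_c)\le v(GP)$. Set
\[
C={\Pr}_{Y\times\R}(\epi\Phi)
=\{(y,t)\in Y\times\R:\ \Phi(x,y)\le t\text{ for some }x\in X\}.
\]

\begin{theorem}\label{th:main}
Suppose that $C$ is e-convex. Then
\begin{enumerate}
\item[i)] $v(GP)=v(GD_c)$;
\item[ii)] if $C$ is also functionally representable and $v(GP)>-\infty$, then
$(GP)$ has an optimal solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=v(GP)$. If $\mu=-\infty$, weak duality gives i), so let $\mu\in\R$.
By the definition of $C$, we have $(0,t)\in C$ for $t>\mu$ and $(0,t)\notin C$
for $t<\mu$.

i) Let $r<\mu$. Since $(0,r)\notin C$, Definition~\ref{def:e} provides
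$(y^*,\beta)\in Y^*\times\R$ such that
\[
\la y,y^*\ra<\beta(t-r)\qquad\text{for all }(y,t)\in C .
\]
The point $(0,\mu+1)\in C$ forces $\beta>0$, so we may rescale to $\beta=1$.
Then $r+\la y,y^*\ra\le\Phi(x,y)$ for all $(x,y)$, that is,
\[
r\le\inf_{x,y}\{\Phi(x,y)-\la y,y^*\ra\}=-\Phi^c((0,y^*),(0,0),1)\le v(GD_c).
\]
Now let $r\uparrow\mu$ and use weak duality.

ii) Since $\mu=\inf\{t:(0,t)\in C\}$, functional representability gives
$(0,\mu)\in C$. This says that $\Phi(\bar x,0)\le\mu$ for some $\bar x\in X$.
\end{proof}

The regularity condition of \cite{FGV}, written there with $\Psi^{c'}$ in place
of $\Phi^{cc'}$, is
\begin{equation}\label{eq:C5bar}\tag{$\overline{\mathrm{C5}}$}
{\Pr}_{Y\times\R}(\epi\Phi^{cc'})
\text{ is e-convex and functionally representable.}
\end{equation}

\begin{corollary}[{\cite[Prop.~3.1]{FGV}}]\label{cor:conv}
If $\Phi$ is proper and e-convex and \eqref{eq:C5bar} holds, then converse
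duality holds: $v(GP)=v(GD_c)$, and $(GP)$ is solvable unless this common value
is $-\infty$.
\end{corollary}

\begin{proof}
As $\Phi^{cc'}=\Phi$ by Lemma~\ref{lem:FM}, the set in \eqref{eq:C5bar} is $C$,
and Theorem~\ref{th:main} applies.
\end{proof}

By \eqref{eq:fc}, the classical dual problem $(GD)$, namely
$\sup_{y^*}\{-\Phi^*(0,y^*)\}$, has the same value as $(GD_c)$. The conclusion
therefore holds for either dual.

The exception for the value $-\infty$ is not written in
\cite[Prop.~3.1]{FGV}. The proof given there treats the optimal value as a real
number, and the following example shows that the exception cannot be removed.

\begin{example}
Let $X=Y=\R$ and $\Phi(x,y)=x$, a proper e-convex function. Then $C=\R^2$ and
$h\equiv-\infty$, so $\grh h=\emptyset$ and \eqref{eq:C5bar} holds. Both optimal
values are $-\infty$, and $(GP)$ has no solution.
\end{example}

If functional representability is understood to exclude the value $-\infty$ for
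$h$, then $v(GP)=h(0)$ is finite and the exception never arises.

\begin{remark}\label{rem:alt}
If $C$ is e-convex and $\mu=v(GP)$ is finite, then at least one of $(GP)$ and
$(GD_c)$ is solvable. Indeed, if $(GP)$ is not, then $(0,\mu)\notin C$, and the
proof of Theorem~\ref{th:main}~i) with $r=\mu$ produces a dual solution. This
happens for $\Phi(x,y)=e^x$ on $\R\times\R$, where $C=\R\times\,]0,+\infty[$.
In particular, functional representability cannot be dropped from ii).
\end{remark}

We turn to biconjugates. Write $F=\Phi(\cdot,0)$, $p=\inf_{x}\Phi(x,\cdot)$ and
$W=X^*\times X^*\times\R$. Call $\omega=((x^*,y^*),(u^*,v^*),\alpha)$ a
\emph{lift} of $w=(x^*,u^*,\alpha)\in W$. For every lift,
\begin{equation}\label{eq:lift}
c((x,0),\omega)=c(x,w)\quad\text{for all }x\in X,
\qquad\text{and hence}\qquad F^c(w)\le\Phi^c(\omega).
\end{equation}
Part i) below is \cite[Th.~3.1]{FGV} with its regularity condition removed.
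Part ii) gives the equality in \cite[Cor.~3.1]{FGV} when the optimal value is
finite.

\begin{proposition}\label{prop:bi}
\begin{enumerate}
\item[i)] One has $\Phi^{cc'}(\cdot,0)\le F^{cc'}\le F$, with equalities if
$\Phi$ is proper and e-convex.
\item[ii)] If $C$ is e-convex and functionally representable and
$v(GP)\in\R$, then $p^{cc'}=\min_{x\in X}\Phi(x,\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}
i) The first inequality follows from \eqref{eq:lift}, and the second holds for
every function. If $\Phi$ is proper and e-convex, the outer terms agree by
Lemma~\ref{lem:FM}.

ii) Here $h=p$, so functional representability gives $C=\epi p$. Thus $p$ is
e-convex and finite at $0$, and by Lemma~\ref{lem:FM} it is proper with
$p^{cc'}=p$. For $y\in\dom p$, the relation $(y,p(y))\in C$ means that the
infimum defining $p(y)$ is attained. For other $y$, every $x$ attains it.
\end{proof}

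\section{$C$-subdifferentiability}\label{se4}

Let $f:Z\to\Rb$ and $\varepsilon\ge0$. If $f(z_0)\in\R$, the
\emph{$\varepsilon$-$c$-subdifferential} $\partial_{c,\varepsilon}f(z_0)$ of
\cite{FVR2012} consists of those $w=(z^*,u^*,\alpha)$ for which
$\la z_0,u^*\ra<\alpha$ and $f(z)-f(z_0)\ge c(z,w)-c(z_0,w)-\varepsilon$ for all
$z$. If $f(z_0)\notin\R$, it is empty. For finite $f(z_0)$ we therefore have
\begin{equation}\label{eq:sub}
w\in\partial_{c,\varepsilon}f(z_0)\iff
f^c(w)\le\la z_0,z^*\ra-f(z_0)+\varepsilon ,
\end{equation}
since by \eqref{eq:fc} the inequality on the right already implies
$\la z_0,u^*\ra<\alpha$.

A function on $W$ is \emph{e$'$-convex} if it is a supremum of functions
$c(x,\cdot)-\beta$ with $(x,\beta)\in X\times\R$. A subset of $W\times\R$ is
\emph{e$'$-convex} if it is the epigraph of such a function. Put
\[
q(w)=\inf\{\Phi^c(\omega):\omega\text{ is a lift of }w\},\qquad
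D={\Pr}_{W\times\R}(\epi\Phi^c).
\]
The next statement combines \cite[Ths.~4.1 and~4.2]{FGV}, whose convex
prototypes are in \cite{BG2010}. We keep from those papers the device of
choosing $\varepsilon$ according to a given point of an epigraph; see also
\cite{DGLV2018} for related formulae without convexity. The results of
\cite{F2015} on which the original proofs rely are not needed.

\begin{theorem}\label{th:sub}
Let $\Phi$ be e-convex.
\begin{enumerate}
\item[i)] The equality $\partial_{c,\varepsilon}F(x)=
\bigcap_{\eta>0}\Pr_W\bigl(\partial_{c,\varepsilon+\eta}\Phi(x,0)\bigr)$ holds
for all $\varepsilon\ge0$ and $x\in X$ if and only if $q$ is e$'$-convex.
\item[ii)] The equality $\partial_{c,\varepsilon}F(x)=
\Pr_W\bigl(\partial_{c,\varepsilon}\Phi(x,0)\bigr)$ holds for all
$\varepsilon\ge0$ and $x\in X$ if and only if $D$ is e$'$-convex.
\end{enumerate}
\end{theorem}

\begin{proof}
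If $\Phi$ is improper, it has no finite value by Lemma~\ref{lem:FM}, and all the
subdifferentials are empty. Moreover $\Phi^c\equiv+\infty$, so
$q=\sup_\beta\{c(0,\cdot)-\beta\}$ and $D=\epi q$ are e$'$-convex. We may thus
assume that $\Phi$ is proper. Let $E=\epi q$ in case i) and $E=D$ in case ii).
By \eqref{eq:lift}, $D\subseteq E\subseteq\epi F^c$. We show that the formula
and the e$'$-convexity of $E$ are each equivalent to $E=\epi F^c$.

Both sides of the formula are empty for $x\notin\dom F$. For $x\in\dom F$ and
$w=(x^*,u^*,\alpha)$, put $\ell_x(w)=\la x,x^*\ra-F(x)$. By \eqref{eq:sub}, $w$
belongs to the left side exactly when $(w,\ell_x(w)+\varepsilon)\in\epi F^c$,
and to the right side exactly when this pair lies in $E$. Since
$\dom F\neq\emptyset$ and $F^c\ge\ell_x$, every point of $\epi F^c$ is such a
pair. Hence the formula holds for all $\varepsilon$ and $x$ if and only if
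$E=\epi F^c$.

The function $F^c=\sup_{x\in\dom F}\{c(x,\cdot)-F(x)\}$ is e$'$-convex, so
$E=\epi F^c$ implies that $E$ is e$'$-convex. Conversely, let $E=\epi g$ with
$g$ e$'$-convex, and let $c(x,\cdot)-\beta$ be one of the functions whose
supremum is $g$. Its epigraph contains $D$, so
$c((x,0),\omega)-\beta\le\Phi^c(\omega)$ for all $\omega$, by \eqref{eq:lift}.
Lemma~\ref{lem:FM} gives $\beta\ge\Phi^{cc'}(x,0)=F(x)$, whence
$c(x,\cdot)-\beta\le F^c$. Thus $g\le F^c$, that is, $\epi F^c\subseteq E$.
\end{proof}

\section{Final remarks and conclusions}\label{se5}

The two halves of \eqref{eq:C5bar} have separate roles. Even convexity of $C$
removes the duality gap, and by Remark~\ref{rem:alt} it makes at least one of
the two problems solvable when the value is finite. Functional representability
ensures that the primal problem is solvable. Both assumptions are used only at
points of the line $\{0\}\times\R$, and the even convexity of $\Phi$ serves only
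to identify the set in \eqref{eq:C5bar} with $C$. The dual points constructed
all have $(v^*,\alpha)=(0,1)$, so the additional variables of the
$c$-conjugation scheme play no part in converse duality. They are needed to
recover a function outside its domain, as in the last step of
Lemma~\ref{lem:FM}.

\end{document}
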